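# How Much Feature Structure Transfer Survives Early Stopping

Claude

*Autonomous unpublished manuscript*

## Abstract

Source observations that reconstruct the target observations act as a regularizer, whatever their labels. For linear predictors and a strongly convex loss, Liu, Yang and Tao proved that the exact minimizer of the pooled risk then has uniform stability $O(1/n)$ in the target sample size $n$, however ill-conditioned the features are. We determine how far this guarantee extends to gradient descent, assuming exact reconstruction, a smooth loss and a standard constant step size. The averaged iterate satisfies the same bound. The last iterate does not: its worst-case stability over all stopping times is $\Theta(n^{-1/2})$, already in dimension three. If the curvature of the objective, measured against the source features, varies by at most a large constant factor $\kappa$, the worst-case rate is $n^{-1/2-\Theta(1/\log^2\kappa)}$. The upper bounds are independent of the dimension, the stopping time and the conditioning of the features. The lower bounds use real labels and piecewise quadratic losses constructed for each $n$.

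## 1 Introduction

A source domain can help a target task even when their labeling functions are unrelated. Self-taught learning [Raina *et al.*, 2007] is the standard example. [Liu *et al.*, 2017] explained the effect through regularization. If the source observations reconstruct every target observation, the source risk is curved in all directions that affect target predictions. The minimizer of the pooled risk is therefore uniformly stable, at rate $O(1/n)$. No eigenvalue of the features enters this bound, because reconstruction is invariant under linear changes of coordinates.

In practice, the pooled risk is minimized by a gradient method, which is often stopped before convergence. Gradient descent does not share this invariance. It is nonexpansive in the Euclidean norm, while the feature structure controls predictions in the norm defined by the source sample.

Existing analyses pay for this mismatch. The bounds of [Hardt *et al.*, 2016] and their full-batch versions [Charles and Papailiopoulos, 2018] grow with either the number of steps or the condition number of the features. [Kozachkov *et al.*, 2022] allow other metrics but need the dynamics to contract. The closest work is [Vary *et al.*, 2026], which studies on-average stability for losses that are smooth and strongly convex in a matrix norm. It obtains contraction in that norm under a spectral alignment condition, which for unpreconditioned updates restricts the condition number of the matrix. Instability is known to arise from nonsmooth losses [Bassily *et al.*, 2020] and from acceleration [Attia and Koren, 2021], but neither is present here.

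Does a transferred feature structure make gradient descent stable at every stopping time? We show that it does, but that the worst-case rate falls from $1/n$ to $1/\sqrt n$. Stopping early can thus be about $\sqrt n$ times less stable than training to convergence. Bounding the variation of the curvature by a large constant $\kappa$ improves the exponent by only $\Theta(1/\log^2\kappa)$, and we prove both sides of this estimate. Averaging the iterates restores the original bound. To our knowledge, neither the upper bounds nor the lower bounds were known. They concern linear predictors, exact reconstruction and smooth strongly convex losses, and the lower bounds use purpose-built losses with real labels.

**Organization of the paper.** Section 2 fixes the setting. Section 3 treats averaged iterates and motivates the main results. Section 4 states them for domain adaptation, and Section 5 carries them over to learning to learn. Section 6 concludes. The proofs are in Section A.

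## 2 Preliminaries

Fix a source sample $(x_j^s,y_j^s)_{j\le m}$, and let $S=(x_i,y_i)_{i\le n}$ be a sample from a target domain $\mathcal Z$. For $\alpha\in(0,1)$, the pooled risk of [Blitzer *et al.*, 2008] is
$$F_S(w)=\frac{\alpha}{n}\sum_{i=1}^n\ell(y_i,\langle w,x_i\rangle)+\frac{1-\alpha}{m}\sum_{j=1}^m\ell(y_j^s,\langle w,x_j^s\rangle).$$
Put $A=\frac1m\sum_jx_j^s(x_j^s)^\top$ and $\|w\|_A^2=\langle w,Aw\rangle$. We work in the span of the source observations, where $A$ is invertible.

**Definition 1 (Uniform stability [Bousquet and Elisseeff, 2002])** *The uniform stability of $S\mapsto w_S$ is the supremum of $|\ell(y,\langle w_S,x\rangle)-\ell(y,\langle w_{S'},x\rangle)|$ over all $(x,y)\in\mathcal Z$ and all $S,S'\in\mathcal Z^n$ that differ in one example.*

The first assumption is the feature structure condition of [Liu *et al.*, 2017], with zero residual.

**Assumption 1** *Every target observation can be written as $x=\sum_j\xi_jx_j^s$ with $\|\xi\|\le r/\sqrt m$. Equivalently, $x$ lies in the source span and $\|x\|_{A^{-1}}\le r$.*

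A strongly convex loss cannot be globally Lipschitz, so we impose the Lipschitz condition on a ball. Lemma 2 shows that this ball contains the minimizer and all iterates.

**Assumption 2** *The loss is nonnegative, $\ell(y,0)\le V$, and $\ell(y,\cdot)$ is $c$-strongly convex with an $L$-Lipschitz derivative $\ell'$. With $\mu=(1-\alpha)c$, we have $|\ell'(y,\langle w,x\rangle)|\le\sigma$ whenever $(x,y)\in\mathcal Z$ and $\|w\|_A\le\sqrt{8V/\mu}$.*

Our bounds involve three quantities:
$$\beta^*=\frac{2\alpha\sigma^2r^2}{\mu n},\qquad U=\sigma r\sqrt{V/\mu},\qquad \kappa=\frac Lc\Big(1+\frac{\alpha r^2}{1-\alpha}\Big).$$
Up to a constant, $U$ is the trivial stability bound on the ball. The curvature ratio $\kappa$ does not involve the eigenvalues of $A$.

**Theorem 1 ([Liu *et al.*, 2017], Theorem 3)** *Under Assumptions 1 and 2, the minimizer of $F_S$ has uniform stability at most $\beta^*$.*

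We study gradient descent,
$$w_0=0,\qquad w_{k+1}=w_k-\eta\nabla F_S(w_k).$$
The function $F_S$ is $\kappa\mu\|A\|$-smooth, and we call a step size *admissible* if $0<\eta\le1/(\kappa\mu\|A\|)$. We write $\beta_T$ for the uniform stability of $S\mapsto w_T$.

## 3 Averaged Iterates and Motivation

In two cases, Theorem 1 extends to gradient descent with no loss.

**Theorem 2** *Suppose Assumptions 1 and 2 hold and $\eta$ is admissible. For every $T$, the average of $w_0,\dots,w_T$ has uniform stability at most $\beta^*$. For the square loss, also $\beta_T\le\beta^*$.*

The proof shows that two runs on neighboring samples are close in mean square over time. They may still be far apart at a particular time. The following informal picture explains how.

Replacing one example changes the speed along a slowly learned direction by a fraction $1/n$, so one run gets slightly ahead of the other. Suppose their common path then turns, at comparable Euclidean speed, into a direction whose features are $\sqrt n$ times larger. The lead becomes a prediction gap of order $n^{-1/2}$.

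Our construction of such a turn uses a curvature ratio of order $n$. For bounded $\kappa$, we replace it by about $\log n/\log\kappa$ right-angle turns. Each can be made so gradually that it loses only about a $1/\log\kappa$ fraction of the speed. This produces the term $1/\log^2\kappa$ in the exponent. The upper bound shows that convexity forces a loss of this order.

## 4 Domain Adaptation

We first bound the stability of the last iterate uniformly in time.

**Theorem 3** *Suppose Assumptions 1 and 2 hold and $\eta$ is admissible. Let $p=\lceil\log_2\kappa\rceil+2$ and $\gamma=1/(70p^2)$. For every $T$,*
$$\beta_T\le5\beta^*\max\{1,U/\beta^*\}^{1/(2+\gamma)}.$$
*In particular, $\beta_T\le5\max\{\beta^*,\sqrt{U\beta^*}\}$, whatever the value of $\kappa$.*

Call a problem *normalized* if Assumptions 1 and 2 hold with $\alpha=1/2$, $c=r=1$, $V=3$ and $\sigma=10$. Its exact minimizer has stability at most $200/n$, and its curvature ratio is $\kappa=2L$.

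**Theorem 4** *There are normalized problems, with labels in $[-2,2]$ and a piecewise quadratic loss $\ell(y,t)=\varphi(t-y)$ that depends on $n$, for which the following bounds hold for every admissible step size.*

*(i) For each $n\ge3$, there is a problem in dimension three with $\kappa=O(n)$ and $\sup_T\beta_T\ge n^{-1/2}/C$, where $C$ is an absolute constant.*

*(ii) For each $\kappa\ge2^{300}$ and $n\ge\kappa$, there is a problem with curvature ratio $\kappa$, with $O(\log n)$ dimensions and source examples, and with*
$$\sup_T\beta_T\ge n^{-1/2-400/\log_2^2\kappa}/C_\kappa,$$
*where $C_\kappa$ depends only on $\kappa$.*

We have not optimized the constants. For $\kappa\ge2^{300}$ we have $1-\frac1{2+\gamma}\ge\frac12+\frac\gamma5\ge\frac12+\frac1{400\log_2^2\kappa}$. The two theorems therefore give the following.

**Corollary 1** *Let $\mathfrak B(n,\kappa)$ be the supremum of $\beta_T$ over normalized problems with ratio $\kappa$, admissible step sizes and stopping times. Then $\sup_\kappa\mathfrak B(n,\kappa)=\Theta(n^{-1/2})$. For $n\ge\kappa\ge2^{300}$,*
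$$C_\kappa^{-1}\,n^{-\frac12-\frac{400}{\log_2^2\kappa}}\ \le\ \mathfrak B(n,\kappa)\ \le\ C\,n^{-\frac12-\frac1{400\log_2^2\kappa}}.$$

The examples are unstable already for gradient flow, so a smaller step size does not help.

These are statements about stability, and they do not imply poor generalization. The generalization bound of [Bousquet and Elisseeff, 2002], which [Liu *et al.*, 2017] use, contains a term of order $\sqrt n\,\beta_T$ and does not vanish in case (i). The sharper bound of [Bousquet *et al.*, 2020] still vanishes when combined with Theorem 3.

## 5 Learning to Learn

For learning to learn, [Liu *et al.*, 2017] consider source and target predictors $D(\theta+\theta^s)$ and $D(\theta+\theta^t)$. They bound the stability of the shared code $\theta$, with the dictionary $D$ and the task-specific codes held fixed.

With these fixed and $\theta$ unconstrained, the objective is twice a pooled risk with $\alpha=1/2$. Its observations are $D^\top x$, and each prediction has a fixed offset. Linear maps preserve Assumption 1, and our upper bound proofs allow the loss to vary between examples. Hence Theorems 2 and 3 hold for gradient descent on $\theta$ whenever the shifted losses satisfy Assumption 2. Taking $D=I$ and $\theta^s=\theta^t=0$ shows that Theorem 4 applies as well.

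The upper bounds also cover the self-taught objective $\frac1n\sum_i\ell(y_i,\langle w,x_i\rangle)+\lambda\|B^\top w\|^2$, when target observations have exact codes of norm at most $r$ in the dictionary $B$. The proofs are the same, with $A=BB^\top$, $\mu=2\lambda$, target weight $\alpha=1$ and $\kappa=1+Lr^2/(2\lambda)$. We claim no lower bound for that objective.

## 6 Conclusion

Under exact reconstruction and a smooth strongly convex loss, the $O(1/n)$ stability supplied by a feature structure extends to averaged gradient descent. For the last iterate, the worst-case rate is $\Theta(n^{-1/2})$, and $n^{-1/2-\Theta(1/\log^2\kappa)}$ for a large fixed curvature ratio. The exact exponent for moderate $\kappa$ remains open, as does the rate for specific losses such as the logistic loss on a bounded range.

## A Appendix

### A.1 Used Tools

Lemmas 1–4 assume Assumptions 1 and 2 and an admissible step size.

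**Lemma 1** *For any $w,w'$, there is a symmetric matrix $H$ such that $\nabla F_S(w)-\nabla F_S(w')=H(w-w')$ and $\mu A\preceq H\preceq\kappa\mu A\preceq I/\eta$.*

*Proof.* Each example contributes $xx^\top$ times its weight times a difference quotient of $\ell'$. The quotient lies in $[c,L]$, and we set it to $c$ if the two predictions agree. Target observations satisfy $xx^\top\preceq r^2A$. Summing gives the claim. ■

Write $v_k=w_{k+1}-w_k$, $\rho_k=\|v_k\|^2$ and $\bar A=\eta\mu A$.

**Lemma 2** *The minimizer and all iterates satisfy $\|w\|_A\le\sqrt{8V/\mu}$. Moreover, $k\rho_k\le\eta V$ and*
$$\rho_k-\rho_{k+1}\ge\max\big\{\|v_k\|_{\bar A}^2,\ \kappa^{-1}\|v_k-v_{k+1}\|^2_{\bar A^{-1}}\big\},\tag{1}$$
$$\sum_{i=k}^{l-1}\|v_i-v_k\|^2\le2(l-k)(\rho_k-\rho_l)\qquad(k<l).\tag{2}$$

*Proof.* By Lemma 1, $v_{k+1}=(I-P)v_k$ with $\bar A\preceq P\preceq\kappa\bar A\preceq I$. Thus $\rho_k-\rho_{k+1}\ge\langle v_k,Pv_k\rangle$. This gives (1), since $P\bar A^{-1}P\preceq\kappa P$.

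Let $f=\eta F_S$, so that $v_k=-\nabla f(w_k)$. By convexity,
$$f(w_k)-f(w_{k+1})\ge\langle v_{k+1},v_k\rangle=\langle(I-P)v_k,v_k\rangle\ge\rho_{k+1}.$$
Since $\rho_k$ is nonincreasing, summing gives $k\rho_k\le\eta V$. Also $0\le F_S(w_k)\le V$. By strong convexity, every iterate, including $w_0=0$, is within $\sqrt{2V/\mu}$ of the minimizer in $\|\cdot\|_A$. This proves the first claim.

Convexity at $w_k$ gives
$$\sum_{i=k}^{l-1}\langle v_k,v_i\rangle\ge f(w_k)-f(w_l)\ge(l-k)\rho_l.$$
Expanding the squares in (2) and using $\rho_i\le\rho_k$ finishes the proof. ■

The next lemma is a discrete form of the energy estimate for parabolic equations [Lions, 1961]. For linear equations with rough coefficients, that estimate does not generally improve to a bound at each time [Bechtel *et al.*, 2024].

**Lemma 3** *Let $w_k,w_k'$ be the iterates for samples $S,S'$ that differ in one example, and let $\delta_k=w_k-w_k'$. Then*
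$$\frac1{T+1}\sum_{k=0}^T\|\delta_k\|_A^2\le\Big(\frac{\beta^*}{\sigma r}\Big)^2.$$

*Proof.* By Lemma 1,
$$\delta_{k+1}=(I-\eta H_k)\delta_k+\eta g_k,\qquad g_k=\nabla F_{S'}(w_k')-\nabla F_S(w_k'),\tag{3}$$
and $\|g_k\|_{A^{-1}}\le2\alpha\sigma r/n$. For $0\preceq P\preceq I$, convexity of the square in an eigenbasis of $P$ gives
$$\|(I-P)\delta+Pe\|^2\le\langle\delta,(I-P)\delta\rangle+\langle e,Pe\rangle.$$
Taking $P=\eta H_k$ and $e=H_k^{-1}g_k$ yields
$$\|\delta_{k+1}\|^2+\eta\mu\|\delta_k\|_A^2\le\|\delta_k\|^2+\frac\eta\mu\|g_k\|_{A^{-1}}^2.$$
Sum over $k\le T$ and use $\delta_0=0$. ■

### A.2 Proof of Theorem 2

On the ball of Lemma 2, every target loss is $\sigma r$-Lipschitz in $\|\cdot\|_A$. The first claim follows from Lemma 3 and Jensen's inequality.

For the square loss, $H_k=H$ is constant. For target observations $x,x'$, two applications of the Cauchy–Schwarz inequality give
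$$\eta\sum_{k\ge0}|\langle x,(I-\eta H)^kx'\rangle|\le\|x\|_{H^{-1}}\|x'\|_{H^{-1}}\le r^2/\mu.$$
Each $g_k$ is a combination of the same two target observations, with coefficients at most $\alpha\sigma/n$ in absolute value. Unrolling (3) gives $|\langle x,\delta_T\rangle|\le2\alpha\sigma r^2/(\mu n)$. Hence $\beta_T\le\beta^*$. ■

### A.3 Proof of Theorem 3

The main step bounds how far one run can move just before time $T$. The iteration over scales follows the hole-filling method of [Widman, 1971].

**Lemma 4** *For integers $T\ge1$ and $0\le\tau\le T/4$,*
$$\|w_T-w_{T-\tau}\|_A\le2\sqrt{V/\mu}\,(\tau/T)^{(1+\gamma)/2}.$$

*Proof.* Assume $\tau\ge1$. For $2^j\le T$, put $Y_j=v_{T-2^j}$ and $D_j=\rho_{T-2^j}-\rho_T$. The sequence $D_j$ is nonnegative and nondecreasing.

*Adjacent scales.* Let $j\ge2$, and average over the indices $T-2^{j-1}\le k<T-2^{j-2}$. Apply (2) twice with $l=T-2^{j-2}$. The mean of $\|v_k-Y_j\|^2$ is at most $6(D_j-D_{j-2})$, and the mean of $\|v_k-Y_{j-1}\|^2$ is at most $2(D_j-D_{j-2})$. Therefore
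$$\|Y_j-Y_{j-1}\|^2\le16(D_j-D_{j-2}).\tag{4}$$

*Scales $p$ apart.* Let $i\ge0$ satisfy $2^{i+p}\le T$, and put $E=D_{i+p}-D_i$. Let $\bar v$ be the mean of $v_k$ over $T-2^{i+p}\le k<T-2^{i+p-1}$. By (1) and (2),
$$\|\bar v\|_{\bar A}^2\le2^{1-i-p}E,\qquad\|\bar v-Y_{i+p}\|^2\le2E.$$
Write $Y_{i+1}-\bar v$ as a telescoping sum of $p$ differences. By (4) and the Cauchy–Schwarz inequality,
$$\|Y_{i+1}-\bar v\|^2\le p\Big(2E+16\sum_{j=i+2}^{i+p}(D_j-D_{j-2})\Big)\le34pE.$$

Let $Z=Y_{i+1}-v_T$. By (1), $\|Z\|_{\bar A^{-1}}^2\le2^{i+1}\kappa D_{i+1}$. Since $2^{p-2}\ge\kappa$, it follows that $\langle\bar v,Z\rangle\le\sqrt{ED_{i+1}}$. Thus
$$\begin{aligned}D_{i+1}&=2\langle\bar v,Z\rangle+2\langle Y_{i+1}-\bar v,Z\rangle-\|Z\|^2\\&\le2\sqrt{ED_{i+1}}+\|Y_{i+1}-\bar v\|^2\\&\le\tfrac12D_{i+1}+2E+34pE.\end{aligned}$$
As $p\ge2$, we obtain $D_i\le D_{i+1}\le70pE$. Consequently,
$$D_{i+p}\ge\Big(1+\frac1{70p}\Big)D_i\ge2^{\gamma p}D_i.\tag{5}$$

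*Iteration.* Let $j=\lceil\log_2\tau\rceil$, and let $j_*$ be the largest integer with $2^{j_*}\le T/2$. Then $j\le j_*$ and $2^{j-j_*}\le8\tau/T$. Lemma 2 gives $D_{j_*}\le2\eta V/T$. Applying (5) a total of $\lfloor(j_*-j)/p\rfloor$ times yields
$$D_j\le2^{\gamma(p+3)}(\tau/T)^\gamma\,\frac{2\eta V}T\le(\tau/T)^\gamma\,\frac{4\eta V}T.$$
Finally, (1) and the Cauchy–Schwarz inequality give $\eta\mu\|w_T-w_{T-\tau}\|_A^2\le\tau D_j$. ■

To prove the theorem, note that $\beta_0=0$, and let $T\ge1$ and $0<x\le1/4$. There are at least $x(T+1)/2$ integers $\tau\in[0,xT]$. By Lemma 3, one of them satisfies $\sigma r\|\delta_{T-\tau}\|_A\le\beta^*\sqrt{2/x}$. Applying Lemma 4 to both runs gives
$$\beta_T\le\beta^*\sqrt{2/x}+4Ux^{(1+\gamma)/2}.$$
Put $K=\max\{1,U/\beta^*\}$ and $x=K^{-2/(2+\gamma)}/4$. The right-hand side is at most $(2\sqrt2+2)\beta^*K^{1/(2+\gamma)}$. ■

### A.4 Proof of Theorem 4

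We construct a curve, realize it as the gradient flow of a pooled risk, and show that replacing one target example shifts the flow in time. Spiralling gradient curves of convex functions appear in [Daniilidis *et al.*, 2010]. Here we must also control the speed and the curvature, and build the function from examples. In this subsection, $w_j$ denotes the $j$-th coordinate of $w$.

**Step 1: the velocities.** Fix integers $M\ge100$ and $J\ge1$. Fix $R\ge2$, with $R\ge2^M$ if $J>1$. Put
$$N=JM,\qquad\vartheta=\frac\pi{2M},\qquad q=1-10\vartheta^2,\qquad s_i=\frac{q^i}{100N}.$$
Then $10\vartheta\le1/6$ and $q^{2M}\ge1/2$.

Let $e_0,\dots,e_J$ be the standard basis of $\mathbb R^{J+1}$, and let $v_0=s_0e_0$. An index $i=(j-1)M+l$, with $1\le j\le J$ and $1\le l\le M$, belongs to *phase* $j$. For such an index, define
$$v_i=s_i\big(\cos(l\vartheta)e_{j-1}+\sin(l\vartheta)e_j\big),\qquad d_i=v_{i-1}-v_i,$$
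$$\tau_i=R^{-j}2^{-l},\qquad\omega_i=\vartheta^2s_i^2\tau_i.$$
The vector $d_i$ is supported on coordinates $j-1$ and $j$, and its coordinate $j-1$ is nonnegative. Also $\|d_i\|\le s_{i-1}(\vartheta+10\vartheta^2)\le2\vartheta s_i$. We claim that
$$\langle d_i,v_k\rangle\ge9.5\,\vartheta^2s_i^2\qquad\text{for }(j-1)M\le k\le i.\tag{6}$$
For $k=i$, the inner product is $s_is_{i-1}(\cos\vartheta-q)$, and $\cos\vartheta-q\ge9.5\vartheta^2$. For $k<i$, put $z=(i-1-k)\vartheta\in[0,\pi/2-\vartheta]$. The inner product is
$$s_k\big(s_{i-1}\cos z-s_i\cos(z+\vartheta)\big)\ge s_i^2(10\vartheta^2\cos z+\vartheta\sin z)\ge10\vartheta^2s_i^2.$$

**Step 2: the curve.** Put $t_1=1$, $t_{i+1}=t_i+\tau_i$ and $t_*=t_{N+1}$. In time, phase $j$ is the union of its intervals $[t_i,t_{i+1}]$, and phase $0$ is $[0,1]$. Since $\tau_{i+1}\le\tau_i/2$, at most $R^{-j}$ time remains when phase $j\ge1$ starts. In particular, $t_*\le2$.

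Let $a_j=\vartheta R^j/32$, $\Lambda=\operatorname{diag}(a_0,\dots,a_J)$ and $\chi(z)=\min\{1,\max\{0,z\}\}$. Define $w$ on $[0,t_*]$, one interval at a time, by $w(0)=0$ and
$$\dot w=b(t)-\Lambda w.$$
Here $b=v_0$ on $[0,1]$, while on $[t_i,t_{i+1}]$
$$b(t)=v_{i-1}-\chi_i(t)d_i,\qquad\chi_i(t)=\chi\big(\langle d_i,w(t)-w(t_i)\rangle/\omega_i\big).$$
On that interval, $b(t)$ lies on the segment from $v_{i-1}$ to $v_i$.

All coordinates of $b$ are nonnegative, and $b_j=0$ before phase $j$. Hence, on $[0,t_*]$,
$$0\le w_j\le2R^{-j}s_{\max\{j-1,0\}M},\qquad\|w\|_\Lambda\le s_0.\tag{7}$$
For $i$ in phase $j$, the bound $q^{2M}\ge1/2$ then gives, at all times,
$$a_{j-1}w_{j-1}\le\vartheta s_i/8,\qquad a_jw_j\le\vartheta s_i/8,\qquad|\langle d_i,\Lambda w\rangle|\le\vartheta^2s_i^2/2.\tag{8}$$

We need five properties of the curve.

(a) *For $i$ in phase $j$, we have $\langle d_i,\dot w\rangle\ge9\vartheta^2s_i^2$ from the start of phase $j$ until $t_{i+1}$.* This follows from (6) and (8).

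(b) *The coordinate $w_j$ is nondecreasing until the end of phase $j$.* This is clear for $j=0$. During phase $j\ge1$, let $g=(1-\chi_i)\sin((l-1)\vartheta)+\chi_i\sin(l\vartheta)$ on the $l$-th interval, and let $s=s_{(j-1)M}$. By (a), $g$ is nondecreasing. Since $sg/2\le b_j\le sg$, we have $a_jw_j\le a_jR^{-j}sg\le b_j$.

(c) *We have $\chi_i(t)=0$ for $t\le t_i$.* Let $i$ be in phase $j$. Before that phase, $\langle d_i,w\rangle$ is a nonnegative multiple of $w_{j-1}$. By (a) and (b), it is nondecreasing on $[0,t_i]$.

(d) *We have $\chi_i(t)=1$ for $t\ge t_{i+1}$.* On $[t_k,t_{k+1}]$ with $k>i$, we have $\|b-v_i\|\le2(k-i)\vartheta s_i$. By (6) and (8), $\langle d_i,\dot w\rangle\ge-4(k-i)\vartheta^2s_i^2$ there. Together with (a), this gives
$$\langle d_i,w(t)-w(t_i)\rangle\ge\vartheta^2s_i^2\tau_i\Big(9-4\sum_{k\ge1}k2^{-k}\Big)=\omega_i.$$

(e) *We have $w_0(t)\ge w_0(1)$ for $t\ge1$, and $\dot w_J\ge s_N/2$ on $[t_N,t_*]$.* By (8), $\dot w_0\ge s_1/2$ on $[t_1,t_2]$. Afterwards $\dot w_0\ge-\vartheta s_1/8$, for a time at most $\tau_1$. On the last interval, $\dot w_J\ge s_N(\cos\vartheta-\vartheta/8)$.

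By (c) and (d), on all of $[0,t_*]$,
$$\dot w=v_0-\sum_{i=1}^N\chi_id_i-\Lambda w.\tag{9}$$

**Step 3: the loss.** Set $m=2N+J+2$. For $1\le i\le N$, define
$$h_i=\sqrt{8M}\,\|d_i\|_{\Lambda^{-1}},\qquad x_i=d_i/h_i,\qquad\lambda_i=\omega_i/h_i.$$
Also put $u_j=\sqrt{a_j/(4m)}\,e_j$ and $h_0=\lambda_0=\langle u_0,w(1)\rangle$.

For $i$ in phase $j$, we have $h_i^2\le32M\vartheta^2s_i^2/a_{j-1}$. Hence
$$h_i\le41s_0,\qquad\frac{h_i}{\lambda_i}\le\frac{32M}{a_{j-1}\tau_i}\le652M^22^MR.$$
By (7), $|\langle x_i,w(t)-w(t_i)\rangle|<s_0$ for all $t$. Property (d) then gives $\lambda_i<s_0$. Likewise $0<\lambda_0<s_0$.

Let $\zeta_i=1+3is_0$. Define $\varphi$ by $\varphi(0)=0$ and
$$\varphi'(z)=z+\sum_{i=0}^Nh_i\,\chi\big((z-\zeta_i)/\lambda_i\big).$$
The bands $[\zeta_i,\zeta_i+\lambda_i]$ are disjoint. Thus $\varphi$ is nonnegative, $1$-strongly convex and $L$-smooth with
$$L=700M^22^MR.$$
Moreover, $\varphi(z)=z^2/2$ for $z\le1$, and $z\le\varphi'(z)\le z+1/2$ everywhere. Set $\ell(y,t)=\varphi(t-y)$.

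**Step 4: the samples.** Each coordinate is used by at most two phases, and $\|x_i\|_{\Lambda^{-1}}^2=1/(8M)$. Therefore $\sum_ix_ix_i^\top\preceq\Lambda/4$, and the matrix
$$Q=\Lambda-2\sum_ix_ix_i^\top-\tfrac14a_0e_0e_0^\top$$
satisfies $0\prec Q\preceq\Lambda$. The source sample consists of the following $m$ examples:

- for each $1\le i\le N$, the example $(x_i,y_i)$ with $y_i=\langle x_i,w(t_i)\rangle-\zeta_i$;
- for each $1\le i\le N$, the example $(x_i,y_i')$ with $y_i'=\sum_{k=0}^{i-1}h_k-y_i$;
- the $J+1$ columns of $Q^{1/2}$, with label $0$;
- one observation of length $X$ along an additional coordinate, with label $0$.

The additional coordinate stays zero during training, and the other coordinates do not depend on $X$.

The target domain is $\{u_0,-u_0,u_J\}\times[-2,2]$, and $\alpha=1/2$. On the first $J+1$ coordinates, $mA=\Lambda-\frac14a_0e_0e_0^\top\succeq\frac34\Lambda$. So Assumption 1 holds with $r=1$. All labels lie in $[-2,2]$, so $\ell(y,0)\le3$. On the ball $\|w\|_A\le\sqrt{48}$, target predictions are at most $7$ in absolute value, so $|\ell'|\le10$. The problem is therefore normalized.

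The target sample $S$ contains $(u_0,1+h_0)$ and $n-1$ copies of $(u_0,y)$. We choose $y$ so that the mean label is $\bar y=2s_0/\sqrt{ma_0}$, which gives $m\bar yu_0=v_0$. Since $\bar y\le7s_0$ and $n\ge3$, we have $|y|\le0.6$.

We now compute the gradient of $2mF_S$ at a point $w=w(t)$. The residual $\langle x_i,w\rangle-y_i$ is within $s_0$ of $\zeta_i$. It therefore lies above all bands with index less than $i$ and below all bands with index greater than $i$. Every other example has residual below $1$. The contributions are:

- $(\langle x_i,w\rangle+y_i')x_i+\chi_id_i$ from $(x_i,y_i)$;
- $(\langle x_i,w\rangle-y_i')x_i$ from $(x_i,y_i')$;
- $Qw$ from the columns of $Q^{1/2}$;
- $\frac14a_0w_0e_0-v_0$ from the target sample.

Their sum is $\Lambda w-v_0+\sum_i\chi_id_i$. By (9), $w(t)$ is the gradient flow of $2mF_S$ from the origin. This flow is unique because the gradient is Lipschitz.

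**Step 5: one replacement shifts time.** Form $S'$ by replacing $(u_0,1+h_0)$ with $(-u_0,-1-h_0)$. Along the curve, the new residual is $1+h_0-\langle u_0,w\rangle$, which can meet only band $0$. With $W=w_0(1)\in[s_0/2,s_0]$, we obtain at every point of the curve
$$-2m\nabla F_{S'}(w)=-2m\nabla F_S(w)+\frac{a_0}{4n}\max\{W-w_0,0\}\,e_0.$$
The flow $\tilde w$ of $2mF_{S'}$ thus follows the same initial segment of the $e_0$-axis, but faster. It reaches $w(1)$ at a time $1-\Delta$. Writing $\epsilon(z)=a_0(W-z)/(4n)\le s_0$, we have
$$\Delta=\int_0^W\Big(\frac1{s_0-a_0z}-\frac1{s_0-a_0z+\epsilon(z)}\Big)dz\ge\int_0^W\frac{\epsilon(z)}{2s_0^2}\,dz\ge\frac{a_0}{64n}.$$
By (e), the extra term vanishes on the rest of the curve. Hence $\tilde w(\hat t)=w(t_*)$ at time $\hat t=t_*-\Delta$. By (b) and (e),
$$\tilde w_J(\hat t)-w_J(\hat t)\ge\tfrac12s_N\min\{\Delta,\tau_N\}.$$

At the test example $(u_J,1)$, both residuals lie in $[-1,-1/2]$, where $|\varphi'|\ge1/2$. Suppose $R^J\le n$, so that $\tau_N\ge2^{-M}/n$. Since $m\le3N$, the two losses differ by at least
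$$\frac{s_N\sqrt{a_J}}{8\sqrt m}\min\{\Delta,\tau_N\}\ \ge\ \frac{q^NR^{J/2}}{C_M\,N^{3/2}\,n},\tag{10}$$
where $C_M$ depends only on $M$.

**Step 6: discretization and parameters.** Let $T=\lfloor2m\hat t/\eta\rfloor$. Euler's method converges for Lipschitz vector fields. As $\eta\to0$, the $T$-th iterates for $S$ and $S'$ therefore tend to $w(\hat t)$ and $\tilde w(\hat t)$. So there is $\eta_0>0$, independent of $X$, such that $\beta_T$ is at least half of (10) whenever $\eta\le\eta_0$. Choose $X$ so large that $\|A\|\ge1/\eta_0$. Since $\kappa\mu\ge1$, every admissible step size is then at most $\eta_0$.

For (i), take $M=100$, $J=1$ and $R=n$. The dimension is three, $\kappa=2L=O(n)$, and (10) is a constant multiple of $n^{-1/2}$.

For (ii), take $M=\lfloor(\log_2\kappa)/3\rfloor$, $R=2^M$ and $J=\lfloor(\log_2n)/M\rfloor$. Then $2L=1400M^24^M\le8^M\le\kappa$, so Assumption 2 holds with smoothness constant $\kappa/2$. We have $N\le\log_2n$ and $R^{J/2}\ge\sqrt{n/R}$. Also $q\ge e^{-26/M^2}$, so $q^N\ge n^{-38/M^2}$. The factor $N^{3/2}$ is at most $n^{1/M^2}$ times a constant depending on $M$. Thus (10) is at least $n^{-1/2-39/M^2}$ divided by a constant depending on $M$. Since $39/M^2\le400/\log_2^2\kappa$, the proof is complete. ■

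## References

[Attia and Koren, 2021] Amit Attia and Tomer Koren. Algorithmic instabilities of accelerated gradient descent. In *NeurIPS*, 2021.

[Bassily *et al.*, 2020] Raef Bassily, Vitaly Feldman, Cristóbal Guzmán, and Kunal Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In *NeurIPS*, 2020.

[Bechtel *et al.*, 2024] Sebastian Bechtel, Connor Mooney, and Mark Veraar. Counterexamples to maximal regularity for operators in divergence form. *arXiv:2401.05550*, 2024.

[Blitzer *et al.*, 2008] John Blitzer, Koby Crammer, Alex Kulesza, Fernando Pereira, and Jennifer Wortman. Learning bounds for domain adaptation. In *NIPS*, 2008.

[Bousquet and Elisseeff, 2002] Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[Bousquet *et al.*, 2020] Olivier Bousquet, Yegor Klochkov, and Nikita Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

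[Charles and Papailiopoulos, 2018] Zachary Charles and Dimitris Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. In *ICML*, 2018.

[Daniilidis *et al.*, 2010] Aris Daniilidis, Olivier Ley, and Stéphane Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. *Journal de Mathématiques Pures et Appliquées*, 94(2):183–199, 2010.

[Hardt *et al.*, 2016] Moritz Hardt, Benjamin Recht, and Yoram Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*, 2016.

[Kozachkov *et al.*, 2022] Leo Kozachkov, Patrick M. Wensing, and Jean-Jacques Slotine. Generalization in supervised learning through Riemannian contraction. *arXiv:2201.06656*, 2022.

[Lions, 1961] Jacques-Louis Lions. *Équations différentielles opérationnelles et problèmes aux limites*. Springer, 1961.

[Liu *et al.*, 2017] Tongliang Liu, Qiang Yang, and Dacheng Tao. Understanding how feature structure transfers in transfer learning. In *IJCAI*, 2017.

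[Raina *et al.*, 2007] Rajat Raina, Alexis Battle, Honglak Lee, Benjamin Packer, and Andrew Y. Ng. Self-taught learning: Transfer learning from unlabeled data. In *ICML*, 2007.

[Vary *et al.*, 2026] Simon Vary, Tyler Farghly, Ilja Kuzborskij, and Patrick Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. *arXiv:2603.11989*, 2026.

[Widman, 1971] Kjell-Ove Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica*, 5:299–308, 1971.
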